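# A Direct Convergence Proof for Inexact Proximal Newton Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Pötzl, Schiela and Jaap for damped, inexact Proximal Newton methods. One monotonicity inequality places the exact update in an explicit ball, and the theorem follows by the triangle inequality. No proximal mappings, gradient mappings or results on the exact method are needed. The resulting contraction factor never exceeds the original one and does not contain the condition number of the model. We also prove directly that accumulation points of the globalized method are stationary.

**Key words.** Proximal Newton, inexactness, semi-smoothness, Hilbert space

**AMS subject classifications.** 49M15, 49M37, 65K10

## 1. Introduction

This note revisits the convergence analysis of the inexact Proximal Newton method of Pötzl, Schiela and Jaap [7]. The method addresses the problem

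$$
\min_{x\in X}F(x):=f(x)+g(x) \tag{1.1}
$$

on a real Hilbert space $X\neq\{0\}$, with smooth $f$ and possibly non-smooth $g$. Its steps are damped by a parameter $\omega$ and computed up to a relative error $\eta$. The main result, [7, Theorem 3.2], gives local linear convergence under an explicit condition on $\omega$ and $\eta$, and superlinear convergence if both tend to zero. Our numbering of results from [7] and our comparison of proofs refer to the preprint of April 2022.

The proof in [7] measures errors by composite gradient mappings, a tool also used in [4]. It rests on a two-sided Lipschitz estimate for these mappings, in which an auxiliary parameter is tuned by a spectral argument, and on two further results about them. It also needs a comparison of differently damped steps and the superlinear convergence of the exact method from [6].

The ideas we use instead are classical. The optimality conditions of problem and subproblem are compared by monotonicity in [6] for exact undamped steps. For damped steps this is done in [3, Lemma 2.1], which extends lemmas from [5, 10]. Those three works assume more smoothness and use a residual criterion for inexactness. Reading a monotonicity inequality as membership in a ball is the geometric form of the firm non-expansiveness of resolvents, cf. [1, 8]. For smooth equations, rates in terms of the relative error of the Newton step go back to Ypma [9].

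Our contribution is the observation that one such ball bounds both the error of the exact update and the length of the exact step, and does so sharply enough to give the whole theorem. The second bound is the essential one. Estimating the step length by a detour through the solution, as in [3, Lemma 2.1], would not recover the constant of [7], see Remark 3.2.

The setting is as follows. We write $\|\cdot\|$ for the norms of $X$, $X^*$ and $\mathcal L(X,X^*)$, and $\mathcal R:X\to X^*$ for the Riesz isomorphism. The function $f:X\to\mathbb R$ is continuously differentiable. The function $g:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous, and for some $\kappa_2\in\mathbb R$ it satisfies

$$
g(sz+(1-s)u)\le sg(z)+(1-s)g(u)-\frac{\kappa_2}{2}s(1-s)\|z-u\|^2 \tag{1.2}
$$

for all $u,z\in X$ and $0<s<1$. To each $x$ belongs a bounded symmetric bilinear form $H_x$, regarded also as an element of $\mathcal L(X,X^*)$, with

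$$
H_x(v,v)\ge\kappa_1(x)\|v\|^2\quad\text{for all }v\in X. \tag{1.3}
$$

Both $\kappa_1(x)$ and $\kappa_2$ may have either sign, and we put $\kappa(x):=\kappa_1(x)+\kappa_2$. For $x\in\operatorname{dom}g$ and $\omega>-\kappa(x)$, the *exact step* $\Delta x(\omega)$ is the minimizer of the model

$$
\lambda_{x,\omega}(h):=f'(x)h+\tfrac12H_x(h,h)+\tfrac\omega2\|h\|^2+g(x+h)-g(x). \tag{1.4}
$$

It exists and is unique because the model is proper, lower semi-continuous and strongly convex. The method sets $x_{k+1}=x_k+\Delta s_k$, where $\Delta s_k$ approximates the exact step $\Delta x_k(\omega_k)$ at $x_k$. It is understood throughout that $x_k\in\operatorname{dom}g$ and $\omega_k>-\kappa(x_k)$.

Section 2 locates the exact update, and Section 3 deduces the local convergence theorem. Section 4, which is not needed for that theorem, treats global convergence. Section 5 concludes.

## 2. Exact Update Steps and their Properties

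### 2.1. Optimality Conditions and Monotonicity

For $u\in\operatorname{dom}g$, the Fréchet subdifferential $\partial_Fg(u)$ consists of all $\mu\in X^*$ with $g(u+h)-g(u)\ge\mu h+o(\|h\|)$ as $h\to0$. Suppose that $u$ locally minimizes $\phi+g$ for a differentiable $\phi$. Then $g(u+h)-g(u)\ge\phi(u)-\phi(u+h)$ for small $h$, so $-\phi'(u)\in\partial_Fg(u)$. For a local solution $x_*$ of (1.1) and for the exact step, this reads

$$
-f'(x_*)\in\partial_Fg(x_*),\qquad -f'(x)-(H_x+\omega\mathcal R)\Delta x(\omega)\in\partial_Fg\big(x+\Delta x(\omega)\big). \tag{2.1}
$$

Any point $x_*$ satisfying the first inclusion is called *stationary*. We will compare the two inclusions by means of the following standard fact.

**Lemma 2.1.** *If $\mu\in\partial_Fg(u)$, then*

$$
g(z)\ge g(u)+\mu(z-u)+\frac{\kappa_2}{2}\|z-u\|^2\quad\text{for all }z\in X. \tag{2.2}
$$

*If also $\nu\in\partial_Fg(z)$, then*

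$$
(\nu-\mu)(z-u)\ge\kappa_2\|z-u\|^2. \tag{2.3}
$$

*Proof.* By the definition of $\partial_Fg(u)$ and (1.2),

$$
s\,\mu(z-u)+o(s)\le g(u+s(z-u))-g(u)\le s\Big[g(z)-g(u)-\frac{\kappa_2}{2}(1-s)\|z-u\|^2\Big].
$$

Dividing by $s$ and letting $s\downarrow0$ gives (2.2). Adding (2.2) to its counterpart at $z$ gives (2.3). ∎

### 2.2. The Key Estimate

We fix a stationary point $x_*$ and denote the linearization error of $f'$ by

$$
r(x):=f'(x_*)-f'(x)-H_x(x_*-x)\in X^*.
$$

The next lemma is the core of the argument.

**Lemma 2.2.** *Let $x\in\operatorname{dom}g$, $\kappa:=\kappa(x)>0$ and $\omega\ge0$. Put $t:=\frac{\omega}{\omega+\kappa}$ and $\rho:=\frac{\|r(x)\|}{\omega+\kappa}$. Then*

$$
\|x+\Delta x(\omega)-x_*\|\le t\,\|x-x_*\|+\rho,\qquad \|\Delta x(\omega)\|\le\|x-x_*\|+\rho. \tag{2.4}
$$

*Proof.* Let $e:=x-x_*$ and $v:=x+\Delta x(\omega)-x_*$, so that $\Delta x(\omega)=v-e$. Inserting the two inclusions (2.1) into (2.3) gives

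$$
\big[r(x)+\omega\mathcal Re-(H_x+\omega\mathcal R)v\big]v\ge\kappa_2\|v\|^2.
$$

We use (1.3) and divide by $\omega+\kappa$ to obtain

$$
\|v\|^2\le\langle p,v\rangle,\qquad\text{where } p:=te+\frac{\mathcal R^{-1}r(x)}{\omega+\kappa}.
$$

After completing the square, this says that $v$ lies in the ball with diameter $[0,p]$:

$$
\|v-\tfrac12p\|\le\tfrac12\|p\|. \tag{2.5}
$$

Hence $\|v\|\le\|p\|\le t\|e\|+\rho$. Since $0\le t<1$, we also get

$$
\|v-e\|\le\tfrac12\|p\|+\|e-\tfrac12p\|\le\Big(\frac t2\|e\|+\frac\rho2\Big)+\Big(\big(1-\tfrac t2\big)\|e\|+\frac\rho2\Big)=\|e\|+\rho.\qquad∎
$$

## 3. Relative Error Criterion and Local Convergence Properties

As in [7], the computed steps have to satisfy

$$
\|\Delta s_k-\Delta x_k(\omega_k)\|\le\eta_k\|\Delta x_k(\omega_k)\|, \tag{3.1}
$$

and $f'$ is assumed to be semi-smooth at $x_*$ with respect to $H_x$, that is,

$$
\|r(x)\|=o(\|x-x_*\|)\quad\text{as }x\to x_*. \tag{3.2}
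$$

The condition for linear convergence in [7, Theorem 3.2] is that, for some $\Theta<1$ and all $k\ge k_0$,

$$
Q_k:=\frac{\omega_k+\big(\omega_k+\|H_{x_k}\|+\kappa_2\big)\eta_k}{\omega_k+\kappa(x_k)}<\Theta. \tag{3.3}
$$

We will work with the factor

$$
q_k:=\frac{\omega_k}{\omega_k+\kappa(x_k)}+\eta_k .
$$

Since $\kappa_1(x_k)\le\|H_{x_k}\|$ by (1.3), we have $q_k\le Q_k$. The following result therefore contains [7, Theorem 3.2], together with the rate estimate [7, (3.10)].

**Theorem 3.1.** *Let $x_*$ be a stationary point of (1.1), for instance an optimal solution. Suppose that (3.2) holds and that $\kappa(x)\ge\underline\kappa>0$ near $x_*$. Given $0<\Theta<\Theta'<1$, there is $\delta>0$ such that every sequence of iterates satisfying (3.1) with $\omega_k,\eta_k\ge0$ behaves as follows.*

*a) Let $q_k\le\Theta$ for all $k\ge k_0$, as is the case under (3.3). If $\|x_{k_0}-x_*\|\le\delta$, then $x_k\to x_*$ linearly. More precisely, $\|x_{k+1}-x_*\|\le\Theta'\|x_k-x_*\|$ for all $k\ge k_0$, and*

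$$
\|x_{k+1}-x_*\|\le q_k\|x_k-x_*\|+o(\|x_k-x_*\|). \tag{3.4}
$$

*b) Let $\omega_k\to0$ and $\eta_k\to0$, and take $k_0$ so large that $\omega_k/\underline\kappa+\eta_k\le\Theta$ for all $k\ge k_0$. If $\|x_{k_0}-x_*\|\le\delta$, then $x_k\to x_*$ superlinearly.*

*Proof.* By (3.2) we can write $\|r(x)\|=\underline\kappa\,\varepsilon(x)\|x-x_*\|$, where $\varepsilon(x)\to\varepsilon(x_*)=0$ as $x\to x_*$. Choose $\delta$ such that $\kappa(x)\ge\underline\kappa$ and $2\varepsilon(x)\le\Theta'-\Theta$ on the closed ball $B$ of radius $\delta$ around $x_*$. For $x_k\in B$, criterion (3.1) and Lemma 2.2 give

$$
\begin{aligned}
\|x_{k+1}-x_*\|&\le\|x_k+\Delta x_k(\omega_k)-x_*\|+\eta_k\|\Delta x_k(\omega_k)\|\\
&\le\big[q_k+(1+\eta_k)\varepsilon(x_k)\big]\,\|x_k-x_*\|.
\end{aligned} \tag{3.5}
$$

In both cases, $k\ge k_0$ and $x_k\in B$ imply $\eta_k\le q_k\le\Theta<1$, so the bracket is at most $\Theta'$. By induction, the iterates stay in $B$ and their errors contract by the factor $\Theta'$. Thus $\varepsilon(x_k)\to0$, and (3.5) yields (3.4). In case b) we have $q_k\le\omega_k/\underline\kappa+\eta_k\to0$, so (3.4) is superlinear convergence. ∎

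This completes the proof of the main result. The following remarks discuss its constant and its hypotheses.

*Remark 3.2.* In $Q_k$, the forcing term $\eta_k$ is multiplied by a condition number of the model, while in $q_k$ it is not. To reach a given asymptotic rate under (3.1), the forcing terms therefore need not be tightened for ill-conditioned problems, as the bound $Q_k$ would suggest, cf. [7, Remark 3.3].

With $t$ as in Lemma 2.2, our factor $t+\eta$ is optimal up to the product $t\eta$. Indeed, take $X=\mathbb R$, $f(x)=\kappa x^2/2$, $g=0$, $H_x=\kappa$ and $\Delta s=(1-\eta)\Delta x(\omega)$. Then each step multiplies the error by $t+\eta-t\eta$.

The cruder bound $\|v-e\|\le\|v\|+\|e\|$ in Lemma 2.2 would give the factor $t+\eta+t\eta$, which does not suffice for the theorem. For $\|H_x\|=\kappa_1(x)$, $t=1/2$ and $\eta=2/5$ it equals $1.1$, although $Q_k=0.9$.

*Remark 3.3.* Closeness to $x_*$ may be imposed on $x_0$ instead of $x_{k_0}$. By (3.5), a step from a point of $B$ enlarges the error at most by the factor $2+2\eta_k$. Hence $\|x_0-x_*\|\le\delta\prod_{k<k_0}(2+2\eta_k)^{-1}$ ensures $x_{k_0}\in B$.

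*Remark 3.4.* We have spelled out two conventions that the proof in [7] also uses: the positivity of $\kappa$ near $x_*$ is uniform, and $\omega_k\ge0$. Neither can be dropped from a). To see this, let $X=\mathbb R$, $g=0$, $x_*=0$ and $\eta_k=0$. Each of the following choices satisfies (3.2), (3.3) and $\kappa(x_k)>0$ for $x_0\ne0$, but gives $x_{k+1}=-x_k$:

- $f(x)=x^4$ near $0$, with $H_x=2x^2$ and $\omega_k=0$;
- $f(x)=x^2/2$, with $H_x=1$ and $\omega_k=-1/2$.

Part b) does hold for $\omega_k\to0$ of arbitrary sign. The derivation of (2.5) only needs $\omega+\kappa>0$, so $\|v\|\le|t|\,\|e\|+\rho$. The new error is at most $(1+\eta_k)\|v\|+\eta_k\|e\|$. Once $|\omega_k|\le\underline\kappa/2$ and $\eta_k\le1$, estimate (3.5) therefore holds with the bracket $4|\omega_k|/\underline\kappa+\eta_k+4\varepsilon(x_k)$. The same induction then applies for large $k_0$ and small $\delta$.

## 4. Global Convergence Properties

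Lemma 2.1 also gives a direct proof of the global result [7, Theorem 4.6]. The globalized method has parameters $\gamma\in(0,1)$ and $\tilde\omega_{\max}>0$. At each iterate it selects $\mu_k\in\partial_Fg(x_k)$, and we put $\ell_k:=f'(x_k)+\mu_k$. For some $\tilde\omega_k\in(0,\tilde\omega_{\max})$, the step has to satisfy the subgradient criterion and the sufficient decrease criterion

$$
\lambda_{x_k,\omega_k}(\Delta s_k)\le\min_{h\in X}\Big[\ell_kh+\frac{\tilde\omega_k}{2}\|h\|^2\Big],\qquad F(x_{k+1})-F(x_k)\le\gamma\,\lambda_{x_k,\omega_k}(\Delta s_k). \tag{4.1}
$$

The proof in [7] passes through the comparative iterates $y_k:=x_k+\Delta x_k(\omega_k^c)$, where $\omega_k^c:=\omega_k+\tilde\omega_{\max}+1$. We apply the usual summation of Cauchy decreases, cf. [2], to $\ell_k$ itself. The assertions on $y_k$ then follow as a by-product.

**Theorem 4.1.** *Suppose that (4.1) holds for all $k$ and that $(F(x_k))$ is bounded below. Then $\sum_k\|\ell_k\|^2<\infty$, and every accumulation point of $(x_k)$ in norm is stationary. If moreover $f'$ is Lipschitz continuous with constant $L_f$ and $\|H_{x_k}\|\le M$, as assumed in [7], then*

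$$
\|y_k-x_k\|\to0\quad\text{and}\quad\operatorname{dist}\big(0,\partial_FF(y_k)\big)\to0.
$$

*Proof.* The minimum in (4.1) equals $-\|\ell_k\|^2/(2\tilde\omega_k)$. Hence

$$
\frac{\gamma}{2\tilde\omega_{\max}}\|\ell_k\|^2\le F(x_k)-F(x_{k+1}),
$$

and summation proves the first claim. If $x_k\to\bar x$ along a subsequence, then $\mu_k=\ell_k-f'(x_k)\to-f'(\bar x)$ along it. By lower semi-continuity, (2.2) at $u=x_k$ passes to the limit:

$$
g(z)\ge g(\bar x)-f'(\bar x)(z-\bar x)+\frac{\kappa_2}{2}\|z-\bar x\|^2\quad\text{for all }z\in X.
$$

Thus $g(\bar x)$ is finite and $-f'(\bar x)\in\partial_Fg(\bar x)$.

For the last claim, let $d_k:=y_k-x_k$. By (2.1), $\nu_k:=-f'(x_k)-(H_{x_k}+\omega_k^c\mathcal R)d_k$ belongs to $\partial_Fg(y_k)$. Applying (2.3) to $\mu_k$ and $\nu_k$ gives

$$
H_{x_k}(d_k,d_k)+(\omega_k^c+\kappa_2)\|d_k\|^2\le\|\ell_k\|\,\|d_k\|. \tag{4.2}
$$

Since $\omega_k^c+\kappa(x_k)\ge1$, this implies $\|d_k\|\le\|\ell_k\|\to0$. Together with $\omega_k^c\ge-\kappa(x_k)\ge-M-|\kappa_2|$, inequality (4.2) also gives

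$$
|\omega_k^c|\,\|d_k\|\le\|\ell_k\|+(M+|\kappa_2|)\|d_k\|\to0.
$$

Finally, $f'(y_k)+\nu_k\in\partial_FF(y_k)$ has norm at most $(L_f+M+|\omega_k^c|)\|d_k\|$, which tends to zero. ∎

## 5. Conclusion

We have reduced the local convergence theorem of [7] to the ball inclusion (2.5). Damping contributes $\omega/(\omega+\kappa)$ to the rate, inexactness contributes $\eta$, and the two contributions add. The local argument uses neither a Lipschitz constant for $f'$ nor a uniform upper bound for $H_x$. Stationarity of accumulation points follows from the same subgradient inequality and a telescoping sum. The supplementary results of [7] on weak limits and on the acceptance of steps are not treated here.
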